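# CONVERGENCE FOR DISTRIBUTION-LEVEL OBJECTIVES FROM A SINGLE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distribution-level objective can be optimized by freezing its linearization reward, solving the resulting problem, and mixing the solution into the current policy. Convergence proofs for this scheme usually estimate curvature and inexactness separately, then carry out a different calculation for each step-size rule. We give a shorter, self-contained proof, based on two simplifications. (i) We treat the staleness of the frozen reward as one more reward error, so that one identity accounts for optimization, estimation, and curvature. (ii) We write the concave and nonconcave rates as the same quantity, curvature times step size, and obtain each in a few lines. The original constants are retained. The bounds hold run by run, which gives the almost-sure and expected guarantees together.

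## 1 INTRODUCTION

Diversity, calibration, and fairness are properties of a model's response distribution, and a fixed per-response reward generally cannot express them. Anonymous (2026) optimize such objectives with a generalized conditional-gradient scheme (Frank & Wolfe, 1956; Bredies et al., 2009). Their main theorem, Proposition 1 of that paper, bounds the surrogate gap at rate $T^{-1/2}$ and, under concavity, the suboptimality at rate $T^{-1}$. Both bounds allow estimated rewards and approximate inner solves.

However, the proof has many separate parts. Two Taylor expansions control the linearization, and another lemma transfers accuracy from the estimated problem to the exact one. A case distinction gives the first rate, an induction gives the second, and both arguments are revisited in expectation. The general literature divides the work similarly (Jaggi, 2013; Freund & Grigas, 2016; Lacoste-Julien, 2016). This raises a question:

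> *How many of these steps are instances of the same estimate?*

We follow the policy along its update segment. At position $s$, the frozen reward differs from the true linearization reward because it was estimated and because the policy has moved. One identity splits the slope of the objective into the surrogate gap, these two reward errors, and the inner-solve error. We integrate it once and measure the gap against curvature times step size. The nonconcave bound then follows from an exact cancellation, and the concave bound from the averaging rule that already defines the policies.

Section 3 states the results, and Section 4 compares the argument with existing ones. Appendix B contains the entire proof, which uses only elementary calculus and convexity.

## 2 FORMULATION & OBJECTIVE

We use the setting of Anonymous (2026). Prompts have distribution $\rho$, the response space $\mathcal Y$ is finite, and $\Pi$ is a class of measurable policies. Given a bounded measurable reward $r_{\mathcal D}$, a full-support reference $\pi_{\rm ref}$, and $\beta>0$, the goal is to maximize

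$$J(\pi)=\underbrace{\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot\mid x)}[r_{\mathcal D}(x,y)]-\beta\,\mathbb E_x\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_{\rm ref}(\cdot\mid x)\big)}_{F(\pi)}+\Omega(\pi). \tag{1}$$

**The Background Objective.** The functional $F$ may take the value $-\infty$. Our estimates use only that it is concave, bounded above, and finite at $\pi_{\rm ref}$.

**The Distribution-Level Objective.** A measurable feature map $\phi(x,y)\in\mathbb R^k$, a vector-valued map $\Omega_1$, and a scalar map $\Omega_2$ define the *state*, the *summary*, and the objective:

$$C(x,\pi)=\mathbb E_{y\sim\pi(\cdot\mid x)}[\phi(x,y)],\qquad S(\pi)=\mathbb E_x[\Omega_1(C(x,\pi))],\qquad \Omega(\pi)=\Omega_2(S(\pi)).$$

Let $\mathcal C$ be the closure of $\bigcup_x\operatorname{conv}\{\phi(x,y):y\in\mathcal Y\}$, and let $\mathcal S$ be the closed convex hull of $\Omega_1(\mathcal C)$. These sets contain all states and summaries.

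**Assumption 1** (Regularity)**.** *(i) The class $\Pi$ is convex and contains $\pi_{\rm ref}$. (ii) The features satisfy $\|\phi\|\le B$. (iii) On open convex neighborhoods of $\mathcal C$ and $\mathcal S$, respectively, each $\Omega_i$ is $M_i$-Lipschitz and has an $L_i$-Lipschitz derivative.*

Vector norms are Euclidean and matrix norms are operator norms. Since $\mathcal C$ and $\mathcal S$ are compact, $\Omega$ is bounded and $\sup_\Pi J$ is finite. We set

$$L_\Omega=M_2L_1+M_1^2L_2,\qquad \kappa=4B^2L_\Omega .$$

## 3 CONVERGENCE VIA REWARD ERRORS

### 3.1 The Frozen Reward

A measurable family of vectors $u=(u_x)$ defines the reward $\langle u_x,\phi(x,y)\rangle$. Denote its expected value under $\pi$ by $[u,\pi]=\mathbb E_x\langle u_x,C(x,\pi)\rangle$, and write $[u,\nu-\mu]=[u,\nu]-[u,\mu]$. States have norm at most $B$, so

$$\big|[u,\nu-\mu]\big|\le 2B\,\mathbb E_x\|u_x\|. \tag{2}$$

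The *linearization reward* at $\pi$ corresponds to the *state gradient*

$$a_x(\pi)=D\Omega_1(C(x,\pi))^\top\,\nabla\Omega_2(S(\pi)). \tag{3}$$

It defines the *surrogate* and, when $F(\pi)$ is finite, the *surrogate gap*:

$$J_\pi(\mu)=F(\mu)+[a(\pi),\mu],\qquad \mathfrak g(\pi)=\sup_{\mu\in\Pi}J_\pi(\mu)-J_\pi(\pi)\ \ge 0 .$$

**Algorithm 1** (Anonymous, 2026)**.** Start from $\pi_0=\pi_{\rm ref}$, with steps $\alpha_t\in[0,1]$ and tolerance $\varepsilon\ge0$. For $t=0,\dots,T-1$:

1. Form a measurable estimate $\widehat a_t$ of $a(\pi_t)$, and set $\widehat J_t(\mu)=F(\mu)+[\widehat a_t,\mu]$.
2. Choose $\pi_t^*\in\Pi$ with $\widehat J_t(\pi_t^*)\ge\sup_\Pi\widehat J_t-\varepsilon$.
3. Set $\pi_{t+1}=(1-\alpha_t)\pi_t+\alpha_t\pi_t^*$.

The estimation error, total error, and suboptimality are

$$\zeta_t=B\,\mathbb E_x\|\widehat a_{t,x}-a_x(\pi_t)\|,\qquad \eta_t=\varepsilon+2\zeta_t,\qquad h_t=\sup_\Pi J-J(\pi_t).$$

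Call a run *admissible* if, in every round, $\zeta_t$ is finite and the inequality in step 2 holds.

### 3.2 Error and Convergence Guarantees

Moving a fraction $s$ of the way from $\pi_t$ to $\pi_t^*$ changes the state gradient by at most $2BL_\Omega s$. By eq. (2), staleness therefore costs $\kappa s$, in the same way that estimation costs $2\zeta_t$. Integrating over the step gives the following form of the classical progress inequality.

**Lemma 1** (Progress in one round)**.** *Under Assumption 1, every admissible run satisfies, for all $t<T$ and $K\ge\kappa$,*

$$h_t-h_{t+1}\ \ge\ \alpha_t\big(\mathfrak g(\pi_t)-K\alpha_t-\eta_t\big)+\tfrac12K\alpha_t^2 . \tag{4}$$

Thus a gap above $K\alpha_t+\eta_t$ forces progress of at least $\frac12K\alpha_t^2$. For the constant schedule, $T$ such amounts add up to exactly $h_0$, with a suitable $K$. For the decreasing schedule, each amount covers the drop from $\kappa\alpha_t$ to $\kappa\alpha_{t+1}$. In both cases the resulting rate is curvature times step size.

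**Proposition 1** (Convergence of the scheme)**.** *Let Assumption 1 hold, let $T\ge1$, and put $\Delta_J=h_0$. Every admissible run satisfies the following.*

*(i) If $\Delta_J,\kappa>0$ and $\alpha_t\equiv\alpha=\min\{\sqrt{2\Delta_J/(\kappa T)},1\}$, then*

$$\min_{t<T}\mathfrak g(\pi_t)\ \le\ \frac1T\sum_{t<T}\mathfrak g(\pi_t)\ \le\ \frac{\max\{2\Delta_J,\,4L_\Omega B^2\}}{\sqrt T}+\varepsilon+2\bar\zeta,$$

*where $\bar\zeta=\frac1T\sum_{t<T}\zeta_t$.*

*(ii) If $\Omega$ is concave on $\Pi$ and $\alpha_t=2/(t+2)$, then*

$$\sup_\Pi J-J(\pi_T)\ \le\ \frac{8L_\Omega B^2}{T+2}+\varepsilon+2\bar\zeta,$$

*where $\bar\zeta=\sum_{t<T}w_t\zeta_t$, and $w_t=\alpha_t\prod_{t<j<T}(1-\alpha_j)$ is the weight of $\pi_t^*$ in the mixture $\pi_T$.*

*Suppose further that the run is almost surely admissible and depends measurably on the algorithm's randomness, and let $\zeta<\infty$. If $\zeta_t\le\zeta$ almost surely for each $t$, both bounds hold almost surely with $\zeta$ in place of $\bar\zeta$. If only $\mathbb E[\zeta_t]\le\zeta$ for each $t$, they hold in expectation with $\zeta$ in place of $\bar\zeta$.*

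This contains every assertion of Proposition 1 of Anonymous (2026), with the same step sizes and constants. Compactness of $\Pi$ and attainment of the maximum are not needed.

## 4 COMPARISON WITH EXISTING PROOFS

**What is removed from the original proof?** Both Taylor expansions, the remainder functional, and the accuracy-transfer lemma are replaced by a one-line product estimate and one identity, eqs. (6) and (7). The clipped and unclipped constant steps are handled together. The base case and rational-function algebra of the induction reduce to $\alpha_t-\alpha_{t+1}\le\alpha_t^2/2$. Expectations are taken only in the final bounds, so the second pass through the recursions and its integrability argument disappear.

**What is removed from the shortest general route?** The shortest route we can assemble from earlier work proves smoothness of the composition, applies the descent lemma, and combines it with an oracle-transfer estimate. It then bounds a telescoping sum for part (i). For part (ii), it verifies a rate formula by induction, or introduces auxiliary weights and estimates a weighted sum of curvature terms. We keep the first step, restricted to a segment. The descent lemma, the transfer, and their combination become a single integration. No sum of curvature terms is left to estimate, since these terms cancel $\Delta_J$ in part (i) and are absorbed by $\kappa\alpha_t$ in part (ii).

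**What stays the same?** This is still a conditional-gradient argument. Eq. (4) is algebraically equivalent to the usual one-round inequality, and integrating a Lipschitz derivative is the usual reason for the descent lemma. The simplification consists of fewer steps and less calculation. It is substantial relative to the original proof and more modest relative to the best combination of general results.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been checked in a proof assistant.

# Appendix

## A RELATED WORK

### A.1 Conditional Gradient under Concavity

Jaggi (2013) proves the $2/(t+2)$ rate by induction, and Richtárik & Tovmasyan (2026, Theorem 4) give a compact recent version with additive errors. Freund & Grigas (2016) use auxiliary weight sequences, as does Nesterov (2018) for composite objectives. We recall from Dunn & Harshbarger (1978) the idea of comparing suboptimality with the step size, together with the recursion $\alpha_{t+1}=\alpha_t-\alpha_t^2/2$. Our proof builds that comparison into the one-round inequality, where it serves the nonconcave case as well.

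### A.2 Stationarity without Concavity

The form of the bound in part (i) is due to Lacoste-Julien (2016), who uses adaptive steps and a case distinction. Reddi et al. (2016) control the average gap by telescoping with a constant step. Enlarging the curvature constant also has precedent: Lacoste-Julien permits any upper bound, and Hu (2026) takes one large enough that an adaptive step needs no clipping. We choose the enlargement that reproduces the prescribed clipped step exactly. Lavigne (2026) treats both regimes for regularized problems over probability measures, assuming finite curvature.

### A.3 Inexact Rewards and Compositions

Freund & Grigas (2016) show that additive gradient and subproblem errors do not accumulate. The product estimate behind $L_\Omega$ is standard in compositional optimization (see, e.g., Tutunov et al., 2020). Anonymous (2026, Lemma 3(ii)) use it to bound sampling error. We apply it to the motion of the policy, which makes their Taylor expansions unnecessary for convergence.

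## B OMITTED PROOFS FOR SECTION 3

### B.1 Progress in One Round (Lemma 1)

*Proof.* Comparing with $\pi_{\rm ref}$ in step 2 shows that each $F(\pi_t^*)$ is finite. By concavity, so is each $F(\pi_t)$.

**The reward along a segment.** For $\pi,\nu\in\Pi$ and $s\in[0,1]$, let $p_s=(1-s)\pi+s\nu$. The state $C(x,p_s)$ is affine in $s$ and moves at speed at most $2B$. Since $\|D\Omega_1\|\le M_1$, we may differentiate under $\mathbb E_x$, and $S(p_s)$ moves at speed at most $2BM_1$. The chain rule gives

$$\frac{d}{ds}\Omega(p_s)=[a(p_s),\nu-\pi]. \tag{5}$$

The two factors in eq. (3) have norms at most $M_1$ and $M_2$. Changing them one at a time gives

$$\|a_x(p_s)-a_x(\pi)\|\le (L_1\cdot 2Bs)\,M_2+M_1\,(L_2\cdot2BM_1s)=2BL_\Omega s. \tag{6}$$

**The identity.** Take $\pi=\pi_t$ and $\nu=\pi_t^*$. For any $\mu\in\Pi$ with finite $F(\mu)$, expanding the definitions shows that

$$\begin{aligned}
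F(\nu)-F(\pi)+[a(p_s),\nu-\pi]\ =\ &J_\pi(\mu)-J_\pi(\pi)+\underbrace{\widehat J_t(\nu)-\widehat J_t(\mu)}_{\ge-\varepsilon}\\
&+\underbrace{[a(\pi)-\widehat a_t,\ \nu-\mu]}_{\ge-2\zeta_t}+\underbrace{[a(p_s)-a(\pi),\ \nu-\pi]}_{\ge-\kappa s}.
\end{aligned}\tag{7}$$

The first lower bound is step 2, the second is eq. (2), and the third is eq. (2) with eq. (6). Taking the supremum over $\mu$, the left side is at least $\mathfrak g(\pi_t)-\eta_t-Ks$.

By eq. (5), the integral of the left side over $[0,\alpha_t]$ equals

$$\alpha_t\big(F(\nu)-F(\pi)\big)+\Omega(\pi_{t+1})-\Omega(\pi_t).$$

By concavity of $F$, this is at most $J(\pi_{t+1})-J(\pi_t)=h_t-h_{t+1}$. The integral of the lower bound is $\alpha_t(\mathfrak g(\pi_t)-\eta_t)-\frac12K\alpha_t^2$, which equals the right side of eq. (4). □

### B.2 Convergence of the Scheme (Proposition 1)

*Proof.* **Part (i).** Take $K=\max\{\kappa,2\Delta_J/T\}$, so that $\frac12K\alpha^2=\Delta_J/T$. Summing eq. (4) gives

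$$\Delta_J\ \ge\ h_0-h_T\ \ge\ \alpha\sum_{t<T}\big(\mathfrak g(\pi_t)-K\alpha-\eta_t\big)+\Delta_J .$$

Hence the average of $\mathfrak g(\pi_t)-\eta_t$ is at most $K\alpha=\sqrt{2\Delta_JK/T}$. Both $2\Delta_J$ and $K$ are at most $\max\{2\Delta_J,\kappa\}$, which proves the bound.

**Part (ii).** Concavity and eq. (5) at $s=0$ give $\Omega(\nu)-\Omega(\pi_t)\le[a(\pi_t),\nu-\pi_t]$ for every $\nu\in\Pi$. Adding $F(\nu)-F(\pi_t)$ and taking suprema yields $h_t\le\mathfrak g(\pi_t)$.

The steps satisfy $\frac12\alpha_t^2\ge\frac12\alpha_t\alpha_{t+1}=\alpha_t-\alpha_{t+1}$. With $K=\kappa$ and $e_t=h_t-\kappa\alpha_t$, eq. (4) therefore gives

$$e_{t+1}\le(1-\alpha_t)e_t+\alpha_t\eta_t .$$

This is the averaging rule of step 3. Since $\alpha_0=1$, the initial value drops out and the weights $w_t$ sum to one. Thus $e_T\le\sum_{t<T}w_t\eta_t=\varepsilon+2\bar\zeta$, which is the claim because $\kappa\alpha_T=8L_\Omega B^2/(T+2)$.

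**Random errors.** In both parts, $\bar\zeta$ is a convex combination of the $\zeta_t$ with deterministic weights. So $\zeta_t\le\zeta$ for all $t$ implies $\bar\zeta\le\zeta$, and $\mathbb E[\zeta_t]\le\zeta$ for all $t$ implies $\mathbb E[\bar\zeta]\le\zeta$. The left sides of the bounds are nonnegative, so we may take their expectations. □

**Measurability.** The expected bounds, here and in the original statement, presuppose that $J(\pi_t)$ and $\mathfrak g(\pi_t)$ are random variables. This holds because $J$ and $\mathfrak g$ are Borel for the metric $\mathbb E_x\|\pi(\cdot\mid x)-\nu(\cdot\mid x)\|_1$. Indeed, bounded convergence shows that the expected background reward, $\Omega$, and $\pi\mapsto a(\pi)\in L^1(\rho)$ are continuous. Hence so are $[a(\pi),\pi]$ and $\sup_\mu J_\pi(\mu)$. The KL term is the increasing limit of the continuous functionals obtained by truncating the per-prompt divergence.
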